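# The value of memory in crawling

Claude

*Autonomous unpublished manuscript*

**A crawler that refreshes one of $n$ changing pages per time step can sample the pages independently, which takes no memory, or follow a long cyclic schedule, which typically keeps them fresher. Azar et al. [(2018) *Proc Natl Acad Sci USA* 115:8099–8103] found the best policy of the first kind. Here we ask what can be achieved in between, by an arbitrary randomized automaton that has $S$ states and receives no input. We show that the states can always be divided among the pages, according to effective resistances, so that each page's share bounds its freshness. It follows that, for all utilities and change rates, $S$ states add at most $(2-\sqrt2)\lambda P$ to the memoryless optimum, where $\lambda$ is its crawling threshold and $P$ is the bandwidth it gives to its $S-1$ most crawled pages. The constant is best possible. For identical pages, we find an exactly optimal automaton when the pages change rapidly and $S$ divides $n$, and a nearly optimal one, of a different form, when they change slowly and $S<n$.**

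web crawling | finite-memory policies | Markov chains | effective resistance

A cache of changing web pages is kept fresh by polling, and with limited bandwidth one must decide how often to poll each page and in what order. Cho and Garcia-Molina (ref. 1) posed this as an optimization problem and showed that a fixed cyclic order is preferable to independent sampling (see also ref. 2). Azar, Horvitz, Lubetzky, Peres, and Shahaf (ref. 3) determined the best independent sampling policy for arbitrary utilities and change rates, and then converted it into a deterministic carousel.

These two policies lie at opposite ends of a scale. The first is an automaton with one state. The second has a state for each position of the carousel, hence at least one for each page it crawls. Our goal is to understand the range between them: How many states does it take to beat the optimal random policy, and how should they be used?

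There are many candidates. A crawler with fewer states than pages can place a few pages on a carousel, or rotate among groups of pages and sample within each group. It can also measure long intervals with a slow random counter, or let its next state depend on the page it has just drawn. Since every state may take part in the timing of every page, one might hope that a small automaton can space out the visits to a great many pages at once.

We show that it cannot. Each page may be assigned a share $w_i\le1$ of the memory, with $\sum_i w_i\le S$, so that it is no fresher than if it were offered at perfectly regular times and fetched at each offer with probability $w_i$. This reduces bounding the best automaton to an allocation problem with two budgets, bandwidth and states.

> **Significance.** Independent sampling is the simplest way to schedule a crawler, but it spaces the visits to each page unevenly. We prove a sharp limit on how much of the resulting loss can be recovered with a given amount of memory by a crawler that does not adapt to what it observes. The main tool is an inequality for the recurrence times of labeled transitions that holds in every finite irreducible Markov chain.

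Without a limit on memory, schedules of this kind can be approximated arbitrarily well (ref. 4), and scalable heuristics are available (ref. 5). Randomized finite-memory schedules were proposed for periodic maintenance in ref. 6, which gives an algorithm for constructing them. For general partially observed systems, optimizing such controllers is NP-hard (ref. 7). We know of no earlier bound on freshness in terms of the number of states.

The closest results concern the precision of Markov chains as clocks. Aldous and Shepp (ref. 8) showed that a single absorption time of a continuous-time chain with $S$ transient states has squared coefficient of variation at least $1/S$ (see ref. 9 for discrete time). The mean hitting time of a stationary random state is minimized by a cycle (ref. 10), and ref. 11 bounds the number of states needed to sustain several sharp oscillations. Here we must control the Laplace transforms of many recurrence times at once, where pages may far outnumber states and each page may be fetched from many states. Our proof draws on the logarithmic test functions of Donsker and Varadhan (ref. 12) and on the comparison of a nonreversible chain with its symmetrized network (see, e.g., ref. 13).

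## Optimal Finite-State Update Policy

We work in the discrete-time model of ref. 3.

**Finite-State Policies.** Page $i$ has utility $\mu_i>0$ and changes in each step with probability $\Delta_i\in(0,1)$, independently of everything else. Write $q_i=1-\Delta_i$. One page is fetched per step. It is fresh in that step and remains so until it next changes.

An *$S$-state policy* specifies, for each state $a\in\{1,\dots,S\}$, a probability distribution $M(a,\cdot,\cdot)$. From state $a$, the crawler fetches page $i$ and moves to state $b$ with probability $M(a,i,b)$. The table $M$ is arbitrary, but the crawler has no external clock and does not react to requests or page contents. Its *value* is $\sum_i\mu_if_i$, where $f_i$ is the expected long-run fraction of time that page $i$ is fresh.

The state eventually enters a closed class, and the value is an average of the values of these classes. We may therefore restrict attention to *irreducible* policies, run in stationarity. Let $p_i$ be the probability that a given step fetches page $i$.

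**Problem 1 (Finite-State Policy).** INPUT: *The pairs $\{(\mu_i,\Delta_i)\}_{i=1}^n$ and an integer $S\ge1$.*

OUTPUT: *The supremum $\mathrm{OPT}_S$ of the values of policies with at most $S$ states.*

The case $S=1$ was solved in ref. 3. There $f_i=p_i/(\Delta_i+q_ip_i)$, and the optimal frequencies are

$$p_i^*=\frac{\Delta_i}{q_i}\,(\epsilon_i)_+,\qquad \epsilon_i=\sqrt{\frac{\mu_i}{\lambda\Delta_i}}-1, \qquad\textbf{[1]}$$

where the threshold $\lambda>0$ is determined by $\sum_ip_i^*=1$. Substituting gives

$$\mathrm{OPT}_1=\lambda\sum_i(1+\epsilon_i)p_i^*\ \ge\ \lambda. \qquad\textbf{[2]}$$

Two policies with $S$ states will be important.

i) *The sharded policy* (for $S$ dividing $n$): Split the pages into $S$ equal shards. Visit the shards cyclically, fetching a uniformly random page of the current shard.

ii) *The partial carousel* (for $S<n$ and $0<\theta<1$): Arrange $S$ of the pages in a cycle. With probability $\theta$, fetch the next page of the cycle. Otherwise, fetch a uniformly random page among the other $n-S$.

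**Solution.** Our main result divides the memory of any policy among the pages.

**Theorem 1.** *For every irreducible $S$-state policy there are numbers $w_i\in[p_i,1]$, depending only on the policy, such that $\sum_iw_i\le S$ and, for every page with $p_i>0$ and every value of $\Delta_i$,*

$$f_i\ \le\ \frac{p_i}{\Delta_i}\cdot\frac{1-q_i^{\,w_i/p_i}}{1-(1-w_i)\,q_i^{\,w_i/p_i}}. \qquad\textbf{[3]}$$

*For the sharded policy, equality holds for all pages with $w_i=S/n$.*

At $w_i=p_i$, the right-hand side is the freshness under independent sampling. At $w_i=1$, it is the formula for evenly spaced fetches.

For general instances, the theorem bounds the value of memory in terms of the memoryless solution alone. Let $P_k$ be the sum of the $k$ largest entries of $\mathbf p^*$ (all of them if $k>n$).

**Theorem 2.** *For every instance and every $S$,*

$$\mathrm{OPT}_S\ \le\ \mathrm{OPT}_1+(2-\sqrt2)\,\lambda P_{S-1}.$$

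*This statement fails if $2-\sqrt2$ is replaced by any smaller constant.*

By Eq. **2**, the relative gain is at most $0.586\,P_{S-1}$. Improving on the optimal random policy by even 1% therefore takes more than $0.017/\max_ip_i^*$ states. The last section gives an efficiently computable policy whose gain has the order $\lambda P_{S-1}$, provided that the $S$ most crawled pages are well above the threshold and no single page dominates their bandwidth.

For identical pages, spreading the memory evenly is optimal when they change rapidly, and concentrating it is nearly optimal when they change slowly.

**Theorem 3.** *Suppose that $\mu_i=1$ and $\Delta_i=\Delta$ for all $i$, and write $q=1-\Delta=e^{-c}$.*

*(a) If $nc\ge3$ and $S$ divides $n$, then the sharded policy is optimal, and*

$$\mathrm{OPT}_S=\frac{1-q^S}{\Delta\,[1-(1-S/n)\,q^S]}.$$

*(b) If $nc\le1/3$ and $S<n$, then for a suitable $\theta$ the partial carousel has value at least $\mathrm{OPT}_S-nc$.*

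In case (b), *Theorem 2* and *Proposition 8* below show that $\mathrm{OPT}_S-\mathrm{OPT}_1$ has order $(S-1)nc$. The partial carousel thus collects a $1-O(1/S)$ fraction of the possible gain.

**Proofs.** Condition on a fetch of page $i$ at time 0, and let $\tau_i\ge1$ be the time of its next fetch. The *age* of the page, that is, the number of steps since its last fetch, equals $k$ with probability $p_i\,\mathbb P(\tau_i>k)$. A page of age $k$ is fresh with probability $q_i^k$. Summing over $k$,

$$f_i=\frac{p_i}{\Delta_i}(1-\gamma_i),\qquad \gamma_i=\mathbb E\,q_i^{\tau_i}. \qquad\textbf{[4]}$$

Regard each triple $e=(a,i,b)$ with $M(e)>0$ as an edge from $e^-=a$ to $e^+=b$, and let $\mathbf 1_i(e)$ indicate that $e$ fetches page $i$. Let $\pi$ be the stationary distribution on states. Then $N(e)=\pi(e^-)M(e)$ is a probability distribution on edges, and we write $\langle\cdot\rangle$ for averages under it. For a function $\phi$ on states, put $d\phi(e)=\phi(e^-)-\phi(e^+)$. Both endpoints of a random edge have law $\pi$, so

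$$\langle d\phi\rangle=0\quad\text{for every }\phi. \qquad\textbf{[5]}$$

Now ignore the directions and view the edges as a connected electrical network with conductances $N(e)$. Let $R(e)$ be the effective resistance between the endpoints of $e$, with $R(e)=0$ for a loop. Foster's theorem (ref. 14; see also ref. 15) states that $\sum_eN(e)R(e)=S-1$ in any connected network on $S$ vertices. Hence the shares

$$w_i=\min\big\{1,\ \langle\mathbf 1_i\,(1+R)\rangle\big\}$$

satisfy $p_i\le w_i\le1$ and $\sum_iw_i\le S$.

**Claim 4.** *Let $D(z)=\exp(-z)-1+z$. If $z(e)=c+d\phi(e)$ for a constant $c$ and a function $\phi$ on states, then*

$$\langle\mathbf 1_i\,D(z_+)\rangle\le w_i\,\langle D(z)\rangle\quad\text{for every } i.$$

*Proof:* Since $0\le D(z_+)\le D(z)$, the inequality holds with 1 in place of $w_i$. It therefore suffices to prove that

$$D(z(e_0))\le(1+R(e_0))\,\langle D(z)\rangle \qquad\textbf{[6]}$$

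for each edge $e_0$ with $z(e_0)>0$, and then sum with weights $N(e_0)\mathbf 1_i(e_0)$.

Write $R_0=R(e_0)$. Let $V$ be the voltage of a unit current from $e_0^-$ to $e_0^+$, with $V=0$ if $e_0$ is a loop. Kirchhoff's node law gives $\langle dV\,d\psi\rangle=d\psi(e_0)$ for every $\psi$. The maximum principle gives $dV\le dV(e_0)=R_0$ on all edges. Together with Eq. **5**, these show that $\xi=(1+dV)/(1+R_0)$ satisfies

$$\xi\le1,\qquad\langle\xi z\rangle=\frac{z(e_0)}{1+R_0},\qquad\langle\xi^2\rangle=\frac1{1+R_0}.$$

For $s<1$, the convex conjugate of $D$ is

$$\sup_z\,[sz-D(z)]=s+(1-s)\log(1-s)=s^2G(s),\qquad G(s)=\int_0^1\frac{1-r}{1-rs}\,dr.$$

The supremum is attained where $s=1-\exp(-z)$, and $G$ is increasing. Take $t=1-\exp(-z(e_0))\in(0,1)$. Since $t\xi\le t$, every edge satisfies $D(z)\ge t\xi z-t^2\xi^2G(t)$. Averaging,

$$\langle D(z)\rangle\ge\frac{t\,z(e_0)-t^2G(t)}{1+R_0}=\frac{D(z(e_0))}{1+R_0},$$

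which is Eq. **6**. □

*Proof of Theorem 1:* Fix a page $i$ with $p_i>0$, drop the subscript from its parameters, and put $c=\log(1/q)$. Start the crawler at state $a$, count the steps up to and including its first fetch of $i$, and let $g(a)\in(0,1)$ be the expectation of $q$ raised to this count. Conditioning on the first step,

$$g(a)=q\sum_{e:\,e^-=a}M(e)\big[g(e^+)+\mathbf 1_i(e)(1-g(e^+))\big].$$

Set $z=c+d(\log g)$ and $\eta(e)=1/g(e^+)-1>0$, so that $\exp(-z(e))=q\,g(e^+)/g(e^-)$. Multiplying the last display by $\pi(a)/g(a)$ and summing over $a$ yields $\langle(1+\mathbf 1_i\eta)\exp(-z)\rangle=1$. Since $\langle z\rangle=c$ by Eq. **5**, this is the identity

$$c=\langle D(z)\rangle+\langle\mathbf 1_i\,\eta\exp(-z)\rangle.$$

Multiply by $w$, and apply *Claim 4* and the bound $\exp(-z)\ge\exp(-z_+)$:

$$cw\ \ge\ \big\langle\mathbf 1_i\,[(1+w\eta)\exp(-z_+)-1+z_+]\big\rangle\ \ge\ \langle\mathbf 1_i\log(1+w\eta)\rangle.$$

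The second step uses $x-1\ge\log x$.

For $0\le w\le1$, the function $x\mapsto\log(1+w(1/x-1))$ is convex on $(0,1]$, as its second derivative is $x^{-2}-(1-w)^2(w+(1-w)x)^{-2}\ge0$. Also $\langle\mathbf 1_i\,g(e^+)\rangle=p\gamma$. Jensen's inequality now gives $cw\ge p\log(1+w(1/\gamma-1))$, that is,

$$\frac1\gamma-1\le\frac{e^{cw/p}-1}{w}. \qquad\textbf{[7]}$$

By Eq. **4**, this is equivalent to Eq. **3**.

Under the sharded policy, $p=1/n$ and $\tau$ is $S$ times a geometric variable with parameter $w=S/n$. Thus $\gamma=wq^S/(1-(1-w)q^S)$, and Eq. **7** is an equality. □

The theorem also gives a counterpart of the Aldous–Shepp bound for many recurrence times.

**Corollary 5.** *In any irreducible $S$-state policy, the coefficients of variation $\mathrm{CV}_i$ of the gaps $\tau_i$ of the fetched pages satisfy $\sum_i(1-\mathrm{CV}_i^2)_+\le S$. Equality holds for the sharded policy.*

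*Proof:* Let $c\to0$ in Eq. **7**, and use Kac's formula $\mathbb E\tau=1/p$. The linear terms agree, and the quadratic terms give $1-\mathrm{CV}^2\le w$. For the sharded policy, $\mathrm{CV}^2=1-S/n$. □

To optimize Eq. **3**, define

$$\beta(u)=\frac u{e^u-1},\qquad\varphi(y,w)=\frac{y}{1+y\,\beta(w/y)},$$

with $\beta(0)=1$ and $\varphi(0,w)=0$. Then Eq. **3** reads

$$f\le\frac p\Delta\Big(1+\frac{w}{e^{cw/p}-1}\Big)^{-1}=\frac c\Delta\,\varphi(p/c,\,w). \qquad\textbf{[8]}$$

We also use $\zeta=-\beta'/\beta=(1-e^{-u})^{-1}-u^{-1}$, which satisfies $u\zeta=u+\beta-1$ and $\zeta(0)=\frac12$.

**Claim 6.** *On $[0,\infty)$ we have $\sqrt{\beta}\ge1-u/4$, $\ \beta'\ge-\frac12$, and $0\le\beta''\le\beta\zeta^2$. For $0\le k\le\frac14$, the function $h_k=(1-k\sqrt\beta)^2$ is nondecreasing and concave.*

*Proof:* We have $\zeta'=u^{-2}-(2\cosh u-2)^{-1}$. Comparing Taylor coefficients,

$$u^2\le2\cosh u-2\le u^2\sum_{j\ge0}(u^2/12)^j.$$

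Hence $0\le\zeta'\le\frac1{12}$, the upper bound being trivial when $u^2\ge12$. It follows that $\zeta\ge\frac12$ and $\zeta'\le\zeta^2/3$.

Consequently $\beta''=\beta(\zeta^2-\zeta')$ lies in $[0,\beta\zeta^2]$, and $\beta'\ge\beta'(0)=-\frac12$. Likewise $(\sqrt\beta)''=\sqrt\beta\,(\zeta^2/4-\zeta'/2)\ge0$, so $\sqrt\beta$ lies above its tangent $1-u/4$.

Finally, put $v=k\sqrt\beta\le\frac14$. Then $h_k'=v(1-v)\zeta\ge0$, and

$$h_k''=v(1-v)\zeta'-\tfrac12v(1-2v)\zeta^2\le\tfrac16v\zeta^2(4v-1)\le0.\qquad\square$$

*Proof of Theorem 2:* Let $\kappa=2-\sqrt2$. We first show that for $y,\epsilon>0$ and $0\le\ell\le1$,

$$(1+\epsilon)^2\varphi(y,\ell)-y\le\epsilon^2+\kappa\ell\epsilon. \qquad\textbf{[9]}$$

Evaluate $\beta$ and $\zeta$ at $u=\ell/y$, so that $y(1-\beta)=\ell(1-\zeta)$. After multiplication by $1+y\beta$, Eq. **9** becomes

$$(1-\ell+\ell\zeta)\,\epsilon^2+\beta y^2\ \ge\ \big(2-\kappa(u+\ell\beta)\big)\,\epsilon y.$$

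By the arithmetic–geometric mean inequality, it suffices that for all $u\ge0$ and $\ell\in[0,1]$,

$$\kappa(u+\ell\beta)+2\sqrt{\beta\,(1-\ell+\ell\zeta)}\ \ge\ 2.$$

This is clear for $u\ge4$, since $4\kappa>2$. For fixed $u<4$, the left-hand side is concave in $\ell$, so we need only check the endpoints. At $\ell=0$ it is at least $\kappa u+2-u/2\ge2$, by *Claim 6*. At $\ell=1$, the bound $\beta\ge(1-u/4)^2$ gives $u+\beta\ge(1+u/4)^2$, and hence $\zeta\ge\frac12+\frac u{16}\ge\frac12(1+\frac u{18})^2$. The left-hand side is then at least

$$\kappa\Big(1+\frac u4\Big)^2+\sqrt2\Big(1-\frac u4\Big)\Big(1+\frac u{18}\Big)=2+\Big(\frac\kappa2-\frac{7\sqrt2}{36}\Big)u+\Big(\frac\kappa{16}-\frac{\sqrt2}{72}\Big)u^2.$$

Both coefficients are positive, which proves Eq. **9**.

Now take an irreducible policy with at most $S$ states, and let $\ell_i=w_i-p_i$. Then $0\le\ell_i\le1$ and $\sum_i\ell_i\le S-1$. For a page with $p>0$, put $L=w/p$ and $y=pq/\Delta$. Since $e^c=1+\Delta/q$,

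$$\frac{e^{cL}-1}{L}=\int_0^{\Delta/q}(1+s)^{L-1}ds\le\int_0^{\Delta/q}e^{(L-1)s}ds=\frac{\Delta}{q\,\beta(\ell/y)}.$$

Thus Eq. **8** implies $f\le\varphi(y,\ell)/q$. If $\epsilon_i>0$, we multiply Eq. **9** by $\lambda\Delta_i/q_i$ and use Eq. **1** to get

$$\mu_if_i-\lambda p_i\le\lambda p_i^*(\epsilon_i+\kappa\ell_i).$$

This also holds when $p_i=0$. It holds when $\epsilon_i\le0$ as well, since then $p_i^*=0$ and $\mu_if_i\le\mu_ip_i/\Delta_i\le\lambda p_i$. Summing and using Eq. **2**,

$$\sum_i\mu_if_i\le\mathrm{OPT}_1+\kappa\lambda\sum_i\ell_ip_i^*\le\mathrm{OPT}_1+\kappa\lambda P_{S-1}.$$

For sharpness, take $n>S\ge2$ identical pages with $\mu_i=1$, and let $\Delta\to0$. A fixed policy that fetches every page has value $n-\Delta\mathcal A+o(\Delta)$, where $\mathcal A=\sum_ip_i\,\mathbb E\binom{\tau_i}2$ is the sum of the mean ages. For $\mathbf p^*$, which is uniform, $\mathcal A=n^2-n$. In the partial carousel, the gap of a page on the cycle is a sum of $S$ independent geometric variables with parameter $\theta$, so

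$$\mathcal A=\frac{S(S+1)}{2\theta}+\frac{(n-S)^2}{1-\theta}-n.$$

The minimum over $\theta$ is $(n-\delta)^2-n$, where $\delta=S-\sqrt{S(S+1)/2}$. Since $\lambda P_{S-1}\sim\Delta n(S-1)$,

$$\liminf_{\Delta\to0}\frac{\mathrm{OPT}_S-\mathrm{OPT}_1}{\lambda P_{S-1}}\ge\frac{2n\delta-\delta^2}{n(S-1)}.$$

The right-hand side tends to $2-\sqrt2$ as $n\to\infty$ and then $S\to\infty$. □

*Proof of Theorem 3:* By Eq. **8**, the value of a policy is at most $(c/\Delta)\sum_i\varphi(y_i,w_i)$, where $y_i=p_i/c$.

*(a)* Completing the square shows that, for every $k$,

$$\varphi(y,w)\le k^2+y\,h_k(w/y),$$

with equality when $k=y\sqrt\beta/(1+y\beta)$ and $\beta=\beta(w/y)$. Choose the $k$ that gives equality at $\bar y=1/(nc)$ and $\bar w=S/n$. Since $\bar y\le\frac13$ and $\beta\le1$, we have $k\le\bar y/(1+\bar y)\le\frac14$. By *Claim 6* and Jensen's inequality, summing over the pages with $p_i>0$,

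$$\sum_i\varphi(y_i,w_i)\le nk^2+\frac1c\sum_ip_i\,h_k\Big(\frac{cw_i}{p_i}\Big)\le nk^2+\frac{h_k(cS)}c=n\,\varphi(\bar y,\bar w).$$

By the equality case of *Theorem 1*, the sharded policy attains this bound, and its value is as stated.

*(b)* Let $x=nc\le\frac13$. The functions $\varphi(y,0)=y/(1+y)$ and $\varphi(y,1)=y(1-e^{-1/y})$ are strictly concave, with slope 1 at the origin. Hence

$$W=\max\big\{(n-S)\varphi(Y_0,0)+S\varphi(Y_1,1):\ Y_0,Y_1\ge0,\ (n-S)Y_0+SY_1=1/c\big\}$$

is attained at positive $Y_0,Y_1$, where the two functions have a common slope $\nu$. Their slopes at $y$ are $(1+y)^{-2}$ and $1-(1+1/y)e^{-1/y}\le1/(2y^2)$, so both are at most $(1+y)^{-2}$ when $y\ge3$. One of $Y_0,Y_1$ is at least $1/x\ge3$, and therefore

$$\nu\le(1+1/x)^{-2}\le1/16. \qquad\textbf{[10]}$$

For $0\le w\le1$, *Claim 6* gives

$$\frac{\partial\varphi}{\partial y}=\frac{1+w\beta'}{(1+y\beta)^2}\ge\frac1{2(1+y)^2}. \qquad\textbf{[11]}$$

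In particular, $\varphi(y,w)-\nu y$ increases on $0\le y\le\frac32$.

For $y\ge\frac32$, the function $\varphi=1/(1/y+\beta(w/y))$ is convex in $w\in[0,1]$. Indeed, here $w/y\le\frac23$, so $\beta\ge(\frac56)^2\ge1/y$. Thus $(1/y+\beta)\beta''\le2\beta^2\zeta^2=2(\beta')^2$, which is the condition for convexity.

For $j=0,1$, let $\Psi_j=\varphi(Y_j,j)-\nu Y_j=\max_y[\varphi(y,j)-\nu y]$. Replacing $y$ by $\max\{y,\frac32\}$ and using convexity, we obtain

$$\varphi(y,w)-\nu y\le(1-w)\Psi_0+w\Psi_1\quad\text{for all }y\ge0,\ w\in[0,1].$$

Since $\varphi$ increases in $w$, we have $\Psi_1\ge\Psi_0$. Summing over the pages and using $\sum_iw_i\le S$ gives $\mathrm{OPT}_S\le(c/\Delta)W$.

Now run the partial carousel with $\theta=cSY_1$, and note that $\Delta/q\ge c$. A page off the cycle has freshness $cY_0/(\Delta+qcY_0)\ge(c/\Delta)\varphi(Y_0,0)$. A page on the cycle has

$$\gamma=\Big(1+\frac{\Delta}{q\theta}\Big)^{-S}\le\Big(1+\frac1{SY_1}\Big)^{-S}\le e^{-1/Y_1}+\frac1{2SY_1^2},$$

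where we used $\log(1+s)\ge s-s^2/2$. By Eq. **4**, the value is at least $(c/\Delta)\big(W-1/(2Y_1)\big)$.

Finally, Eqs. **10** and **11** give $1+Y_1\ge(1+1/x)/\sqrt2$, so $Y_1\ge3/(5x)$. Also $c/\Delta\le1+c\le\frac76$, as $n\ge2$. The shortfall is therefore at most $\frac76\cdot\frac56x<x$. □

**Remark 7 (scope):** *Theorem 3* does not identify the optimum when $\frac13<nc<3$, or when $nc\ge3$ and $S$ does not divide $n$. The assumption that the crawler receives no input is used throughout. Whether a page has changed carries some information about its age, so a crawler that reacts to this could use the pages themselves as a noisy clock.

## Partially Derandomizing the Optimal Random Policy

We now return to arbitrary instances. Call a page *well served* if $\mu_i/\Delta_i\ge4\lambda$, or equivalently $p_i^*\ge\Delta_i/q_i$. Number these pages $1,2,\dots$ in decreasing order of $p_i^*$. Let $K$ be the smaller of $S$ and their number, and set $Q_S=p_2^*+\dots+p_K^*$.

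The following algorithm keeps the frequencies $\mathbf p^*$ and moves part of the traffic onto a short carousel. It uses the standard device of rounding frequencies to powers of two (see, e.g., ref. 16).

**Algorithm 1: Derandomization with $S$ States**

**Input:** The optimal random policy $\mathbf p^*$, with pages numbered as above, and $S$.
**Output:** A policy with at most $S$ states.

1. If $K\le1$, return $\mathbf p^*$.
2. For $2\le i\le K$, let $r_i$ be the largest power of 2 not exceeding $p_i^*$. Let $r_1=r_2$.
3. Let $\theta$ be the greater of $2r_1$ and the largest power of 2 not exceeding $\frac12\sum_{i\le K}r_i$.
4. Find $J$ with $r_1+\dots+r_J=\theta$. Let $T=\theta/r_J$, and set $r_i=0$ for all pages other than $1,\dots,J$.
5. For $i=1,\dots,J$, find the first free position of a cycle of length $T$. Give page $i$ all positions congruent to it modulo $m_i=\theta/r_i$.
6. Return the following policy. With probability $\theta$, advance one position and fetch its page. Otherwise, stay and fetch a page drawn from $(\mathbf p^*-\mathbf r)/(1-\theta)$.

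**Proposition 8.** *For every instance, Algorithm 1 runs in time $O(n\log n)$ and returns a policy with at most $S$ states and value at least $\mathrm{OPT}_1+\lambda Q_S/322$.*

If the $S$ most crawled pages are well served and $P_1\le P_S/2$, then $Q_S\ge P_S/2$. In that case, *Theorem 2* shows that the algorithm obtains a constant fraction of the largest gain available with $S$ states. We have not optimized the constant.

*Proof:* Assume $K\ge2$. The numbers $r_i$ of step 2 are nonincreasing powers of 2, so their partial sums cannot jump over $\theta$, and $J$ exists. If $\theta=2r_1$, then $T=2$. Otherwise the numbers $r_{J+1},\dots,r_K$ of step 2 sum to at least $\theta$, so $r_J\ge\theta/K$. In both cases $T\le K\le\min\{S,n\}$.

When page $i$ is placed in step 5, the occupied positions form a union of classes modulo $m_i$ of density less than 1. The chosen class is therefore free, and the cycle ends up full. All steps take linear time after sorting, and $\mathbf p^*$ is found in time $O(n\log n)$ by ref. 3.

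A page off the cycle is fetched independently with probability $p_i^*$ in each step, so its freshness is unchanged. Fix $i\le J$, drop subscripts, and let $p=p_i^*$ and $\sigma=p-r$. Each step is independently an advance (probability $\theta$), a random fetch of $i$ (probability $\sigma$), or neither.

Suppose that the last $t$ steps contain $k$ advances and no random fetch of $i$. Since the stationary position is uniform, they miss page $i$ with probability $(1-k/m)_+$. Independent sampling from $\mathbf p^*$ has the same description, with $(1-1/m)^k$ in place of this probability. For either policy,

$$1-f=\frac\Delta q\sum_{t\ge1}q^t\,\mathbb P(\text{the last $t$ steps miss }i).$$

Put $B=\Delta+q(\theta+\sigma)$ and $\rho=q\theta/B$, so that $\sum_{t\ge k}\binom tk q^t\theta^k(1-\theta-\sigma)^{t-k}=\rho^k/B$. The gain in freshness is then

$$\frac{\Delta}{qB}\sum_{k\ge0}\rho^k\Big[\Big(1-\frac1m\Big)^k-\Big(1-\frac km\Big)_+\Big]\ \ge\ \frac{\Delta\,\rho^m}{4q\,(\Delta+qp)}.$$

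Here every term is nonnegative. We kept those with $k\ge m$, and used $(1-1/m)^m\ge\frac14$ (as $m\ge2$) and $B\,(1-\rho(1-1/m))=\Delta+qp$.

Let $v=(\Delta/q+p)/r$. Then $1/\rho=1+(v-1)/m$, so $\rho^m\ge e^{1-v}$. By Eq. **1**, $\mu=\lambda(\Delta+qp)^2/\Delta$, so the gain in value is at least $\frac14\lambda r\,ve^{1-v}$. For $2\le i\le J$ we have $1\le v\le2p/r\le4$, and this gain is at least $e^{-3}\lambda r_i$.

Finally, step 3 ensures $\theta\ge Q_S/8$ and $r_2+\dots+r_J\ge\theta/2$. The total gain is thus at least $\lambda Q_S/(16e^3)\ge\lambda Q_S/322$. □

1. Cho J, Garcia-Molina H (2003) Effective page refresh policies for web crawlers. *ACM Trans Database Syst* 28:390–426.
2. Coffman EG, Liu Z, Weber RR (1998) Optimal robot scheduling for web search engines. *J Scheduling* 1:15–29.
3. Azar Y, Horvitz E, Lubetzky E, Peres Y, Shahaf D (2018) Tractable near-optimal policies for crawling. *Proc Natl Acad Sci USA* 115:8099–8103.
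4. Kleinberg R, Immorlica N (2018) Recharging bandits. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, pp. 309–319.
5. Busa-Fekete R, et al. (2025) A scalable crawling algorithm utilizing noisy change-indicating signals. *Proceedings of the ACM Web Conference 2025*. arXiv:2502.02430.
6. Klaška D, Kučera A, Musil V, Řehák V (2023) Mean payoff optimization for systems of periodic service and maintenance. *Proceedings of the 32nd International Joint Conference on Artificial Intelligence*, pp. 5386–5393.
7. Vlassis N, Littman ML, Barber D (2012) On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans Comput Theory* 4:12.
8. Aldous D, Shepp L (1987) The least variable phase type distribution is Erlang. *Stoch Models* 3:467–473.
9. Olamaei B, Meier F, Budroni C, Bakhshinezhad P, Vitagliano G (2026) Least variable quantum counting processes. arXiv:2608.26240.
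10. Hunter JJ (2006) Mixing times with applications to perturbed Markov chains. *Linear Algebra Appl* 417:108–123.
11. Baumann M, Linnhoff-Popien C (2026) Can one hear the size of a clock? arXiv:2611.10252.
12. Donsker MD, Varadhan SRS (1975) Asymptotic evaluation of certain Markov process expectations for large time, I. *Commun Pure Appl Math* 28:1–47.
13. Gaudillière A, Landim C (2014) A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab Theory Relat Fields* 158:55–89.
14. Foster RM (1949) The average impedance of an electrical network. *Reissner Anniversary Volume: Contributions to Applied Mechanics* (Edwards, Ann Arbor, MI), pp. 333–340.
15. Lyons R, Peres Y (2016) *Probability on Trees and Networks* (Cambridge Univ Press, New York).
16. Kempe D, Schulman LJ, Tamuz O (2017) Quasi-regular sequences and optimal schedules for security games. arXiv:1611.07169.
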